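# NEWTON'S TRAJECTORIES WITH UNEQUAL RATES CAN OSCILLATE EXPONENTIALLY OFTEN FOR ALMOST ALL SIGN PATTERNS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Preliminaries

Interior-point trajectories in linear programming (LP) can make exponentially many turns [1, 2, 6]. For the logarithmic barrier such behavior is exceptional. If the directions of the inequalities are chosen at random, the central path is simple on average [4, 5], as is the path of the parametric simplex method [9].

Evtushenko, Moretti and Zhadan [7] studied a continuous Newton method with separate primal and dual rates $\tau$ and $\alpha$. They proved that every nondegenerate basic pair, optimal or "spurious", is an attractor. They also observed that spurious pairs can solve problems with reversed inequalities. Thus one differential equation contains the whole random-sign model, and one may ask how it approaches a typical attractor.

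We show that for $\alpha\ne\tau$ the worst case can be the typical case. For every such ratio of rates we construct nondegenerate programs with $n$ variables, and one trajectory for each attractor, all with the same value of the first integral. On all but a fraction $\exp(-n^{3/4})$ of these trajectories, some dual slack oscillates $2^{\Omega(n)}$ times. For rational $\alpha/\tau$ the order of the exponent is optimal. For $\alpha=\tau$ the mean number of oscillations is at most $n$.

The construction applies to every weighted separable barrier whose derivative decreases continuously from $\infty$ to $0$, except the logarithm. We know of no earlier exponential lower bound that holds for most sign patterns. Our matrices are sparse, and so are not in general position. The results concern continuous trajectories, not the iteration count of long-step algorithms.

Section 2 defines the trajectories. Section 3 gives the upper bounds and discusses earlier work. In Section 4 we build networks that realize a prescribed function for most choices of signs. In Section 5 we join them into a program that tolerates the remaining choices. The main theorem is proved in Section 6 and applied to Newton's method in Section 7.

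Let $A$ be an $m\times n$ matrix of rank $m$, $0<m<n$. We consider the problems

$$
\textbf{(P)}\quad \min\{c^\top x: Ax=b,\ x\ge0_n\},\qquad
\textbf{(D)}\quad \max\{b^\top u: c-A^\top u\ge 0_n\}
$$

and the equations

$$Ax=b,\qquad v=c-A^\top u. \tag{1}$$

As in [7], superscripts denote components, $D(x)$ is the diagonal matrix with diagonal $x$, and $e_n$ is the vector of ones.

A *basis* is a set of $m$ independent columns of $A$, and $N$ denotes the number of bases. The *basic pair* of a basis is the solution $[x,v]$ of (1) with $v^i=0$ in the basis and $x^i=0$ outside it. The data are *nondegenerate* if $x+v$ has no zero component for any basic pair, feasible or not.

A vector $\sigma\in\{-1,1\}^n$ is *admissible* if (1) has a solution with $\operatorname{sgn}x=\operatorname{sgn}v=\sigma$. Equivalently, both problems are strictly feasible after the inequalities with $\sigma^i=-1$ are reversed. The following fact is standard (see [4]).

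**Lemma 1.** *For nondegenerate data, the map $[x,v]\mapsto\operatorname{sgn}(x+v)$ is a bijection from the $N$ basic pairs onto the admissible vectors. For arbitrary data there are at most $N$ admissible vectors.*

**Proof.** Changing the signs of the $i$-th column and of $c^i$ changes only the signs of $x^i$ and $v^i$. Hence it suffices to consider $\sigma=e_n$.

If $e_n$ is admissible, some basic pair is nonnegative. By nondegeneracy it is the only optimal pair. Conversely, given a nonnegative basic pair, assign small positive values to its zero components and solve (1) for the others. This gives a strictly positive solution.

Finally, admissibility persists under small changes of $b$ and $c$, and such changes can make the data nondegenerate. $\square$

## 2. Trajectories of the Continuous Method

Let $\alpha,\tau>0$ and $\lambda=\alpha/\tau$. On the affine set (1), the method of [7] is

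$$\lambda D(v)\dot x+D(x)\dot v=-\alpha D(x)v,\qquad A\dot x=0_m,\qquad \dot v=-A^\top\dot u. \tag{2}$$

This linear system is nonsingular when all products $x^iv^i$ are positive. The quantities $|x^i|^\lambda|v^i|e^{\alpha t}$ are first integrals. Putting $\mu=2e^{-\tau t}$, we obtain

$$x^i=\mu w^i\psi(v^i),\qquad 1\le i\le n, \tag{3}$$

with constant weights $w^i>0$ and

$$\psi(s)=|s|^{-1/\lambda}\operatorname{sgn}s. \tag{4}$$

More generally, a *barrier law* is an odd function $\psi$ on $\mathbb R\setminus\{0\}$ that restricts to a decreasing homeomorphism of $(0,\infty)$ onto itself. Its inverse $\chi$ is also a barrier law. We call $\psi$ *logarithmic* if $s\psi(s)$ is constant. The law (4) is logarithmic exactly when $\alpha=\tau$.

**Lemma 2.** *Let the data be nondegenerate and let $\sigma$ be admissible. For every barrier law, every $w>0_n$ and every $\mu>0$, the system* (1), (3) *has exactly one solution with sign vector $\sigma$. It is continuous in $\mu$ and tends to the basic pair of $\sigma$ as $\mu\to0$.*

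**Proof.** Assume $\sigma=e_n$, and let $\Psi'=\psi$ on $(0,\infty)$. The system expresses stationarity of the strictly concave function
$$b^\top u+\mu\sum_i w^i\Psi(v^i).$$
If $\hat x>0_n$ is feasible, then $b^\top u=c^\top\hat x-\hat x^\top v$. Since $\Psi(s)=o(s)$ at infinity, the function tends to $-\infty$ as $\|v\|\to\infty$, uniformly for bounded $\mu$. The condition $\psi(+0)=\infty$ excludes a maximum on the boundary. Hence the maximizer exists, is unique and is continuous in $\mu$.

As $\mu\to0$ the maximizer stays bounded. Comparison with any fixed interior point shows that its limit points solve **(D)**. So $v$ tends to the optimal slack vector. By (3) the nonbasic components of $x$ tend to zero, and $Ax=b$ determines the others. $\square$

For fixed $\psi$ and $w$ we thus have exactly $N$ *trajectories*, one for each basis. In the case (4) they are solutions of (2).

We say that $v^i$ *makes $k$ oscillations* on a trajectory if $[1/2,3/2]$ contains $k$ non-overlapping intervals of $\mu$, each with $v^i<1/4$ at one end and $v^i>3/4$ at the other.

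## 3. Special Cases

$\boxed{\mathbf{1.}}$ Let $\psi$ be logarithmic. For $w=e_n$ and data in general position, Dedieu, Malajovich and Shub [4] bounded the mean total curvature of the trajectories by $2\pi m$. De Loera, Sturmfels and Vinzant [5] computed the degree of the central curve for arbitrary $A$ and generic $b,c$. The next statement is a variant of their result. We include it so that the upper and lower bounds refer to the same class of data.

**Theorem 1.** *Let $\psi$ be logarithmic, let the data be nondegenerate, and let $w>0_n$. For each $i$, the mean number of oscillations of $v^i$ over the $N$ trajectories is at most one.*

**Proof.** Nondegeneracy gives $b\neq0_m$. Put $\mathcal L=\{x\in\mathbb C^n: Ax\in\mathbb Cb\}$. Let $\mathcal V$ be the closure of the set of vectors $w/x$, where $x\in\mathcal L$ has no zero component.

Every point $v$ of a trajectory lies in $\mathcal V$, and it determines $\sigma$ and $\mu$. By the implicit function theorem, the intersection of $\mathcal V$ with $c+A^\top\mathbb C^m$ is, near $v$, the analytic continuation of that trajectory. Each oscillation therefore gives its own isolated point of this intersection in the hyperplane $v^i=1/2$. There are at most $\deg\mathcal V$ such points.

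Let $\mathcal M$ be the matroid of the coordinate functions on $\mathcal L$. A broken circuit is a circuit with its least element removed. By [13, Lemma 2], $\deg\mathcal V$ is the number of bases of $\mathcal M$ that contain no broken circuit.

The matroid $\mathcal M_0$ of the coordinate functions on $\ker A$ has $N$ bases. A basis $S$ of $\mathcal M$ contains exactly one circuit $Z(S)$ of $\mathcal M_0$. Removing the least element of $Z(S)$ from $S$ leaves a basis of $\mathcal M_0$.

Suppose that $S_1\ne S_2$ leave the same basis, with removed elements $i_1<i_2$. The set $Z(S_1)\cup Z(S_2)$ supports two independent linear relations on $\ker A$, so it contains a circuit of $\mathcal M$. This circuit is not contained in $S_2$. Hence it contains $i_1$, which is its least element, and $S_2$ contains a broken circuit. Consequently $\deg\mathcal V\le N$. $\square$

In particular, the fraction of trajectories on which some slack makes $k$ oscillations is at most $n/k$.

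$\boxed{\mathbf{2.}}$ Let $\lambda=p/q$ in (4), with positive integers $p,q$. On a fixed trajectory, (3) becomes
$$(x^i)^p(v^i)^q=\pm(w^i)^p\mu^p.$$
These are $n$ equations of degree $p+q$ in $x$, $v$ and $\mu^p$. As above, each oscillation gives an isolated solution with $v^i=1/2$. By Bézout's theorem, no slack makes more than $(p+q)^n$ oscillations.

$\boxed{\mathbf{3.}}$ Let only $\sigma=e_n$ be considered. Repeated constraints, which act as weights, can force the central path to follow the edges of a Klee–Minty cube [6]. Exponential examples are also known for the unweighted logarithm [1] and for all self-concordant barriers [2]. These constructions control one sign vector. By Theorem 1, an argument that also applies to the logarithm cannot give exponentially many oscillations for most sign vectors.

## 4. Approximation by Two-Terminal Networks

From now on $\psi$ is a fixed barrier law that is not logarithmic. We use the language of nonlinear networks [14]. An *arc* has parameters $(\omega,r,\theta,\gamma)$ with $\omega,r>0$. Its tension $s$ and flow $f$ satisfy

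$$f=\gamma+\mu\omega\,\psi\Big(\frac{s-\theta}{r}\Big). \tag{5}$$

Multiplying $\omega$ and $\gamma$ by a positive number scales the flow. Multiplying $r$ and $\theta$ scales the tension.

Suppose that the vectors of tensions and flows of $n$ arcs satisfy $s=-E^\top u$ and $Ef=0_m$, where $E$ has full row rank. Put, componentwise,

$$v=\frac{s-\theta}{r},\quad x=r(f-\gamma),\quad w=r\omega,\quad c=-\frac\theta r,\qquad A=ED^{-1}(r),\quad b=-E\gamma. \tag{6}$$

Then the network equations are exactly (1), (3).

A *dipole* is a connected directed graph of arcs with two terminals. A *state* consists of node potentials and arc flows, conserved at the other nodes, that satisfy (5). Here the tension of an arc is the potential of its tail minus that of its head. The tension of the dipole is the potential of its first terminal minus that of the second. Its flow is the net outflow from the first terminal.

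Let $T$ be the number of spanning trees of a dipole. Let $T'$ be the number of spanning forests with two components that separate the terminals. In a parallel connection the numbers $T'$ multiply and the ratios $T/T'$ add. In a series connection the numbers $T$ multiply and the ratios $T'/T$ add.

For a sign vector $\sigma$ on the arcs we define two intervals, without imposing (5):

- $I(\sigma)$ consists of the dipole tensions obtained from potentials with $\operatorname{sgn}(s-\theta)=\sigma$;
- $\Phi(\sigma)$ consists of the dipole flows obtained from conserved flows with $\operatorname{sgn}(f-\gamma)=\sigma$.

We call $\sigma$ *regular* if $1\in I(\sigma)$ and $\Phi(\sigma)\ne\emptyset$. Lemma 1, applied with the dipole tension fixed at $1$, shows that there are at most $T'$ regular vectors.

A finite endpoint of $I(\sigma)$ is attained at a vertex of the closed polyhedron of tensions, where $s=\theta$ on a spanning tree. Its absolute value is therefore at most $\sum|\theta|$. Hence, if $\sum|\theta|<1/2$, the interval $I(\sigma)$ either contains $[1/2,\infty)$ or is disjoint from it.

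A *pair* is the series connection of two arcs with parameters $(1,r_1,0,\gamma)$ and $(1,r_2,0,-\gamma)$, where $\gamma>0$. For $\mu=1$ its equation is

$$r_1\chi(f-\gamma)+r_2\chi(f+\gamma)=s. \tag{7}$$

We denote its three possible sign vectors by symbols:

| symbol | signs | $\Phi$ | $I$ |
|---|---|---|---|
| $+$ | $(1,1)$ | $(\gamma,\infty)$ | $(0,\infty)$ |
| $0$ | $(-1,1)$ | $(-\gamma,\gamma)$ | $\mathbb R$ |
| $-$ | $(-1,-1)$ | $(-\infty,-\gamma)$ | $(-\infty,0)$ |

In each row the left side of (7) is a decreasing bijection from $\Phi$ onto $I$. For $s>0$ there are thus two roots $f_+(s)$ and $f_0(s)$. They depend continuously on $s$, and also on $\mu$ and the arc parameters. Put $S_\gamma=f_++f_0$.

For the logarithm, (7) is a quadratic equation and $S_\gamma$ does not depend on $\gamma$. The next lemma is a converse. It is related in spirit to the trace test [15], and it is the only place where we use that $\psi$ is not logarithmic.

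**Lemma 3.** *There exist $r_1,r_2,\gamma',\gamma''>0$ such that the continuous function $G=(S_{\gamma'}-S_{\gamma''})/2$ is bounded on $(0,\infty)$, tends to zero at infinity, and is not identically zero.*

**Proof.** Monotonicity of $\chi$ in (7) gives $|f_+(s)-\psi(s/(r_1+r_2))|\le\gamma$. Since $|f_0|<\gamma$,

$$\Big|S_\gamma(s)-\psi\Big(\frac{s}{r_1+r_2}\Big)\Big|\le2\gamma. \tag{8}$$

As $s\to\infty$ we have $f_+\to\gamma$ and $f_0\to-\gamma$. So the first two properties hold for all parameters.

Now fix $s$ and let $\gamma\to\infty$. Then $\chi(f_++\gamma)\to0$, and hence $f_+-\gamma\to\psi(s/r_1)$. For the root $f_0$ the first term of (7) is negative, so $0<f_0+\gamma<\psi(s/r_2)$. Therefore $\chi(f_0-\gamma)\to0$ and $f_0+\gamma\to\psi(s/r_2)$. Thus
$$S_\gamma(s)\to\psi(s/r_1)+\psi(s/r_2).$$

Suppose that $S_\gamma$ is independent of $\gamma$ for all $r_1,r_2$. Compare this limit with (8) as $\gamma\to0$. We find that $r\mapsto\psi(1/r)$ is additive. Being continuous, it is linear, and $\psi$ is logarithmic. $\square$

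The next argument is of a type familiar from approximation by neural networks [3].

**Lemma 4.** *The functions $G(s/\rho)$, $\rho>0$, span a dense subspace of $C(\Omega)$ for every compact interval $\Omega\subset(0,\infty)$.*

**Proof.** Put $g(t)=G(e^t)$. If the assertion fails, the Hahn–Banach theorem gives a nonzero compactly supported measure $\nu$ with $\nu*g=0$. The Fourier transform $\hat\nu$ is entire, so the tempered distribution $\hat g$ has discrete support.

Take a point $t_0$ of this support. Choose a Schwartz function $\varphi$ such that $\hat\varphi=1$ near $t_0$ and the support of $\hat\varphi$ contains no other point of the support of $\hat g$. Then $\varphi*g$ is a nonzero polynomial times $e^{\mathrm it_0t}$. But $\varphi*g\to0$ as $t\to+\infty$ by dominated convergence, a contradiction. $\square$

The essential feature of the following lemma is that the ratio $T/T'$ depends neither on the function $H$ nor on the accuracy $\eta$.

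**Lemma 5.** *Let $1/\delta\ge2$ be an integer, let $H$ be continuous on a compact interval $\Omega\subset[1/2,\infty)$, and let $\eta>0$. There exist continuous functions $F_+,F_-$ on $\Omega$ with $|F_+-F_--H|<\eta$, a number $\kappa>0$, and dipoles $\Gamma_+,\Gamma_-$, each with the following properties.*

(a) *$T/T'=2/\delta$ and $\sum|\theta|<1/2$.*

(b) *At least $(1-\delta)T'$ regular sign vectors are good, in this sense: every state of $\Gamma_\pm$ with such a sign vector, with tension $s\in\Omega$ and with $|\mu-1|\le\kappa$, has flow within $\eta$ of $F_\pm(s)$.*

*These properties persist under sufficiently small changes of the arc parameters.*

**Proof.** By Lemma 4, approximate $H$ within $\eta$ by $\sum_{j=1}^k a_jG(s/\rho_j)$, where $k\ge1$ and all $a_j\ne0$. This sum equals $F_+-F_-$, where
$$F_\pm(s)=\frac12\sum_j|a_j|\,S_{\gamma_j^\pm}(s/\rho_j)$$
and $(\gamma_j^+,\gamma_j^-)$ is $(\gamma',\gamma'')$ or $(\gamma'',\gamma')$, according to the sign of $a_j$. We construct $\Gamma_+$. The construction of $\Gamma_-$ is the same.

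For each $j$ take $L$ pairs with parameter $\gamma_j^+$. Scale their flows by $|a_j|/L$ and their tensions by $\rho_j$. Connect all $K=kL$ pairs in parallel, and call the result a *bundle*. A bundle has $T=K2^{K-1}$ and $T'=2^K$.

Consider the $2^K$ words in the symbols $+$ and $0$. If in each of the $k$ groups the proportion of symbols $+$ is close to $1/2$, then the flow of the bundle at $\mu=1$ is uniformly close to $F_+$ on $\Omega$. By the law of large numbers, for large $L$ at least $(1-\delta/2)2^K$ words give an error below $\eta/2$. Call these words *active*. Fix such an $L$ divisible by $4/\delta$.

Number the pairs from $1$ to $K$. On one arc of pair $l$, replace $\theta=0$ by $l\theta_0$, where $\theta_0>0$ is small. Call a word in the symbols $+,0,-$ *closed* if it contains both $+$ and $-$, and every $+$ precedes every $-$. For a closed word, $I$ is a nonempty subset of $(0,K\theta_0)$ and $\Phi=\mathbb R$. The bundle then acts almost as a short circuit. The number of closed words is
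$$\sum_{l\ge2}\binom Kl(l-1)=K2^{K-1}-2^K+1>\Big(1-\frac2K\Big)K2^{K-1}.$$

Let $\Gamma_+$ be the series connection of $P=\delta K/4$ bundles. Then
$$T'=P\,2^K(K2^{K-1})^{P-1},\qquad \frac T{T'}=\frac K{2P}=\frac2\delta .$$
For small $\theta_0$ this proves (a).

Assign an active word to one bundle and closed words to all the others. The resulting sign vectors are distinct and regular. Their number is at least
$$(1-\delta/2)(1-2/K)^{P-1}T'\ge(1-\delta/2)^2T'\ge(1-\delta)T'.$$

In a state with such a sign vector and tension $s$, the tension of the active bundle differs from $s$ by less than $PK\theta_0$. Its flow is the flow of $\Gamma_+$. Continuity of the roots now gives an error below $3\eta/4$ when $\theta_0$ and $\kappa$ are small. This proves (b).

Small changes of the parameters preserve the order of the thresholds $l\theta_0$ and, by compactness, all these estimates. $\square$

## 5. Construction of the Linear Program

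A dipole of Lemma 5 fails for a small but fixed fraction of its sign vectors. We therefore carry each signal on many wires, following von Neumann [11], and mix the wires by expanders, as in [12]. To keep the size linear, we use wide buses only to bypass long parts of the circuit.

Define continuous piecewise linear functions $g_0,g_1,g_2$ that vanish for $|t|\ge2$. The function $g_0$ is even and the other two are odd. On $[0,2]$ they interpolate the following values:

| $t$ | $0$ | $1/2$ | $1$ | $2$ |
|---|---|---|---|---|
| $g_0$ | $2$ | $0$ | $-2$ | $0$ |
| $g_1$ | $0$ | $2$ | $2$ | $0$ |
| $g_2$ | $0$ | $0$ | $4$ | $0$ |

Each satisfies $|g|\le4$ and $|g(t)-g(t')|\le8\min\{1,|t-t'|\}$.

A *bus* is a finite set whose elements are called *wires*. Buses are joined by directed *connections*, each labeled by one of the three functions. We define *blocks* recursively.

A block of level $0$ has two buses of one wire each, its entry and its exit. They are joined by a connection labeled $g_0$.

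A block of level $j\ge1$ has six buses $Q_0,\dots,Q_5$ of its own, with $4^j$ wires each, and five sub-blocks of level $j-1$. Its entry is $Q_0$ and its exit is $Q_5$. For $1\le i\le5$ there are three connections:

- from $Q_{i-1}$ to the entry of sub-block $i$, labeled $g_1$;
- from the exit of sub-block $i$ to $Q_i$, labeled $g_1$;
- from $Q_{i-1}$ to $Q_i$, labeled $g_2$.

We take one block of level $h$, called the top block. It contains $5^{h-j}$ blocks of level $j$, and at most $30\cdot5^h$ wires in all.

Fix $0<\beta\le1/64$. We replace each connection $Q'\to Q$ by *links* $q\to p$ from wires $q\in Q'$ to wires $p\in Q$, with repetitions allowed. Each $p$ receives exactly $d$ links, each $q$ sends $d|Q|/|Q'|$ links, and

$$\frac1{|Q|}\sum_{p\in Q}\Big|\frac1d\sum_{q\to p}a_q-\frac1{|Q'|}\sum_{q\in Q'}a_q\Big|\le\beta\qquad\text{whenever all }|a_q|\le4. \tag{9}$$

Here $d$ depends only on $\beta$. To obtain such links, we use the following theorem [8], [10, Section 8]: on every square number of vertices there is an $8$-regular multigraph whose nontrivial eigenvalues have modulus at most $5\sqrt2$.

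Take this graph on $\max\{|Q|,|Q'|\}$ vertices. Take its $l$-th power, where $(5\sqrt2/8)^l\le\beta/4$, and form the bipartite double. If one bus is smaller, identify the vertices on its side in groups of four. Unless $Q$ is the smaller bus, repeat every edge four times. Then $d=4\cdot8^l$, and (9) follows from the Cauchy–Schwarz inequality. Each wire belongs to at most $6d$ links.

We now choose the remaining constants, in the order listed. None depends on $h$.

**Step 1.** Put $\Delta=19d$. Choose integers $1/\delta$ and $J>2$ so that

$$2^{6\Delta}\delta^{\beta/\Delta}\le e^{-24},\qquad \frac{24d/\delta+3}{J-2}\le\delta. \tag{10}$$

**Step 2.** A *junction* is the parallel connection of $J$ arcs with parameters $(\omega_0,1,l,0)$, $1\le l\le J$. At tension $z$ its flow is $\mu U(z)$, where $U(z)=\omega_0\sum_l\psi(z-l)$. On each interval $(l,l+1)$, $1\le l<J$, the function $U$ decreases from $+\infty$ to $-\infty$. Choose $\omega_0$ so small that

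$$|U(z)|<1/4\qquad\text{for } l+1/4\le z\le l+3/4,\quad 1\le l<J. \tag{11}$$

**Step 3.** Put $\Omega=[1/2,J+1]$ and $\eta=\beta/(20d)$. For each label $g$, let $H_g=g\circ U$ on the intervals $(l,l+1)$, $1\le l<J$, and let $H_g=0$ elsewhere. This function vanishes near the integers, so it is continuous. Apply Lemma 5 to $H_g/d$. Take a common $\kappa\le1/2$ for the three labels, so small that also $|g(\mu t)-g(t)|<\eta/2$ for all $t$ and all $|\mu-1|\le\kappa$. Let $M$ bound all the functions $|F_\pm|+\eta$.

**Step 4.** Choose a rational $\varepsilon>0$ such that $\varepsilon(J+1)\le1/4$, $12dM\varepsilon\le\beta/5$, and each $F_\pm$ varies by less than $\eta$ on intervals of length $\varepsilon(J+1)$.

**Step 5.** A *driver* is one arc with parameters $(1/(\kappa\psi(1)),R,-R,-1/\kappa)$. Choose $R$ so large that its flow differs from $(\mu-1)/\kappa$ by less than $\beta/2$ for all tensions in $\Omega$ and all $|\mu-1|\le\kappa$.

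Number the buses so that every connection leads to a larger number. Let $k(p)$ be the number of the bus that contains $p$. Introduce a variable $z_p$ for each wire, and attach the following dipoles:

| object | dipole | tension | flows scaled by |
|---|---|---|---|
| wire $p$ | junction | $z_p$ | $\varepsilon^{2k(p)}$ |
| wire $p$ of the top entry | driver | $z_p$ | $\varepsilon^{2k(p)}$ |
| link $q\to p$ labeled $g$ | $\Gamma_+$ for $g$ | $z_q-\varepsilon z_p$ | $\varepsilon^{2k(p)-1}$ |
| the same link | $\Gamma_-$ for $g$ | $z_q+\varepsilon z_p$ | $\varepsilon^{2k(p)-1}$ |

Denote the linear form in the third column by $\ell_\Gamma(z)$. The terminals of $\Gamma$ receive the potentials $\ell_\Gamma(z)$ and $0$. The vector $u$ consists of $z$ and the potentials of all other nodes.

The arc tensions determine $u$, so $s=-E^\top u$ with $E$ of full row rank. The equation $Ef=0_m$ means that flow is conserved inside each dipole, and that the dipole flows $f_\Gamma$ satisfy

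$$\sum_\Gamma f_\Gamma\,\ell_\Gamma=0. \tag{12}$$

Formulas (6) now define the program and the weights. Its number of variables is $n=\Theta(5^h)$.

It remains to make the data nondegenerate. The estimates above persist when the arc parameters, before scaling, are changed by less than a constant independent of $h$. In particular, consider a state of a junction in which both signs occur, with tension $z$, unscaled flow $\xi$ and $|\mu-1|\le\kappa$. It still satisfies

$$3/4\le z\le J+1/4,\qquad |g(\xi)-H_g(z)|<\eta. \tag{13}$$

Indeed, both terms of the difference vanish near the integers, and elsewhere we use uniform continuity.

Replace the finitely many values of $\omega$ and $r$ by nearby rationals. The vectors $(\theta,\gamma)$ that give degenerate data lie on at most $n2^n$ hyperplanes. These cannot cover a grid with more than $n2^n$ values of each coordinate. Choosing from a dyadic grid, we obtain nondegenerate rational data and weights with $O(n)$ bits per entry.

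## 6. Oscillation Properties

Choose a basis uniformly at random. By Lemma 1, this is the same as choosing an admissible vector $\sigma$ uniformly.

A wire is *inner* if both signs occur in its junction, and *outer* otherwise. A link dipole is *inner* if both of its wires are inner. By (13) and Step 4, its tension then lies in $\Omega$. A *defect* is an outer wire, or an inner link dipole whose sign vector is not good.

**Lemma 6.** *Given any $k$ distinct objects, each a wire or a link dipole, the probability that all of them are defects is at most $\delta^k$.*

**Proof.** We first treat wires. In this part we regard each junction arc as a separate dipole, with $T=T'=1$.

A basis is a set of arcs whose tensions are independent and determine $u$. Within a dipole it must be acyclic and must join every node to a terminal. It is therefore either a two-component forest separating the terminals, which leaves $\ell_\Gamma(z)$ free, or a spanning tree, which fixes $\ell_\Gamma(z)$. Such choices form a basis exactly when the forms $\ell_\Gamma$ of the second kind are a basis $\mathcal B$ of the space of linear forms in $z$. Hence $\mathcal B$ has probability proportional to
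$$\prod_{\Gamma\in\mathcal B}T_\Gamma/T'_\Gamma .$$

Call the arcs $2,\dots,J-1$ of a junction its middle arcs. If a middle arc of $p$ belongs to $\mathcal B$, then arcs $1$ and $J$ have opposite signs at the basic pair, so $p$ is inner. For a set $S$ of wires, let $\pi(S)$ be the probability that $\mathcal B$ contains no middle arc of any wire in $S$.

Take such a $\mathcal B$ and a wire $p\in S$. Expand the form $z_p$ in the basis $\mathcal B$. Some form $\ell_\Gamma$ with a nonzero coefficient in this expansion involves $z_p$; fix one. Then $\Gamma$ is a link dipole at $p$, the driver of $p$, or one of the two end arcs of its junction.

Replace $\Gamma$ by any of the $J-2$ middle arcs of $p$. The result is a basis counted in $\pi(S\setminus\{p\})$, and its probability is that of $\mathcal B$ times $T'_\Gamma/T_\Gamma$. The result and $\Gamma$ together determine $\mathcal B$. Summing over the possible $\Gamma$ and using (10), we obtain
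$$\pi(S)\le\frac{12d\cdot(2/\delta)+3}{J-2}\,\pi(S\setminus\{p\})\le\delta\,\pi(S\setminus\{p\}).$$
So all wires of $S$ are outer with probability at most $\delta^{|S|}$.

Now regard junctions as whole dipoles again. A vector $\sigma=(\sigma_\Gamma)$ is admissible exactly when two conditions hold:

- there is a $z$ with $\ell_\Gamma(z)\in I(\sigma_\Gamma)$ for all $\Gamma$;
- there are flows $f_\Gamma\in\Phi(\sigma_\Gamma)$ satisfying (12).

An inner link dipole has tension at least $1/2$, so its sign vector is regular. Replace this vector by any other regular vector. The same $z$ satisfies the first condition. A change of $f_\Gamma$ in (12) is absorbed by the junctions of its two wires, for which $\Phi=\mathbb R$. Thus admissibility is preserved.

It follows that, given the signs of all junctions, the sign vectors of the inner link dipoles are independent and uniform on their regular sets. There are at most $T'$ regular vectors and at least $(1-\delta)T'$ good ones. Hence each such dipole is a defect with conditional probability at most $\delta$. Combining the two estimates proves the lemma. $\square$

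A wire is *faulty* if it is a defect, or a wire linked to it is a defect, or a dipole of one of its links is a defect. Each wire can be made faulty by at most $\Delta$ objects, and each defect makes at most $\Delta$ wires faulty.

A block of level $j$ is *sound* if its own buses contain at most $\beta4^j$ faulty wires in total.

**Lemma 7.** *With probability at least $1-(h+1)\exp(-3.6^h)$, at least half of the blocks of level $0$ are sound and are contained only in sound blocks.*

**Proof.** Suppose that $k$ given blocks of level $j$ are unsound. Then there are at least $\beta k4^j/\Delta$ defects in a fixed set of at most $6\Delta k4^j$ objects. Sum over the subsets of this set. By Lemma 6 and (10), the probability is at most $\exp(-24k4^j)$.

Put $\zeta_j=0.9^j/20$ and $k=\lceil\zeta_j5^{h-j}\rceil$. Since $\ln(e/\zeta_j)\le4\cdot4^j$, the probability that at least $k$ blocks of level $j$ are unsound is at most
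$$(e/\zeta_j)^k\exp(-24k4^j)\le\exp(-20k4^j)\le\exp(-5^{h-j}\,3.6^j)\le\exp(-3.6^h).$$
If none of these $h+1$ events occurs, the unsound blocks cover a fraction at most $\sum_j\zeta_j\le1/2$ of the blocks of level $0$. $\square$

Fix $\sigma$ and consider its trajectory for $|\mu-1|\le\kappa$. Let $\xi_p(\mu)$ be the unscaled flow of the junction of $p$. For a bus $Q$ and a label $g$ put
$$\bar g(Q)=\frac1{|Q|}\sum_{p\in Q}g(\xi_p).$$

Define the *signal* $\Xi_Q$ as the sum of the numbers $\bar g(Q')$ over the connections $Q'\to Q$, each taken with its own label $g$. For the top entry put $\Xi_Q=(1-\mu)/\kappa$. All signals are continuous in $\mu$.

Put $\epsilon_p=1$ if the wire $p\in Q$ is faulty, and $\epsilon_p=\min\{1,|\xi_p-\Xi_Q|\}$ otherwise.

**Lemma 8.** *Let $Q$ be one of the own buses of a sound block. For $|\mu-1|\le\kappa$ and every label $g$,*

$$\frac1{|Q|}\sum_{p\in Q}\epsilon_p\le4\beta,\qquad |\bar g(Q)-g(\Xi_Q)|\le\frac12. \tag{14}$$

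**Proof.** Let $p\in Q$ be a wire that is not faulty. Take the coefficient of $z_p$ in (12) and divide it by $\varepsilon^{2k(p)}$. In terms of unscaled flows,
$$\xi_p=\sum_{q\to p}(f_{\Gamma_+}-f_{\Gamma_-})-\sum_{p\to q}\varepsilon^{2k(q)-2k(p)-1}(f_{\Gamma_+}+f_{\Gamma_-})-f_{\rm driver}.$$
The last term occurs only in the top entry, where the first sum is empty.

All link dipoles in this equation are inner and have good sign vectors. Hence the second sum has modulus at most $12dM\varepsilon\le\beta/5$.

Each term of the first sum differs from $g(\xi_q)/d$ by at most $6\eta$, where $g$ is the label of the link. Here $2\eta$ comes from Lemma 5(b), $2\eta$ from Step 4, $\eta$ from the approximation of $H_g/d$, and $\eta$ from (13). There are at most $2d$ terms, and $12d\eta=3\beta/5$.

Thus $\xi_p$ is within $\beta$ of $d^{-1}\sum_{q\to p}g(\xi_q)$. In the top entry it is within $\beta$ of $(1-\mu)/\kappa$, by Step 5.

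Now apply (9) to each of the at most two incoming connections, and add the fraction of faulty wires, which is at most $\beta$. This gives the first inequality. The second follows because $|g(\xi_p)-g(\Xi_Q)|\le8\epsilon_p$ and $32\beta\le1/2$. $\square$

A *passage* of a signal is an interval of $\mu$ at whose ends it takes the values $-1$ and $1$, in either order. For a sound block, let $\nu$ be the number of its blocks of level $0$ that are sound together with all intermediate blocks.

**Lemma 9.** *In a sound block, every passage of the entry signal contains $2^\nu$ non-overlapping passages of the exit signal.*

**Proof.** At level $0$ we have $\nu=1$. By (14), the exit signal is at most $-3/2$ at both ends of the passage. It is at least $3/2$ at a point where the entry signal vanishes. This gives two passages.

At a higher level, consider a passage of $\Xi_{Q_{i-1}}$. Let $Q'$ and $Q''$ be the entry and exit of sub-block $i$. Then
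$$\Xi_{Q'}=\bar g_1(Q_{i-1}),\qquad \Xi_{Q_i}=\bar g_2(Q_{i-1})+\bar g_1(Q'').$$

Whatever happens in the sub-block, $|\bar g_1(Q'')|\le2$. At an end where $\Xi_{Q_{i-1}}=\pm1$, we therefore have $\pm\Xi_{Q_i}\ge4-1/2-2>1$. So the passage contains at least one passage of $\Xi_{Q_i}$.

Suppose in addition that the sub-block is sound, with number $\nu_i$. Choose a subinterval on which $\Xi_{Q_{i-1}}$ runs from one end of $[-1/2,1/2]$ to the other without leaving it. By (14), $|\bar g_2(Q_{i-1})|\le1/2$ on this subinterval, and it contains a passage of $\Xi_{Q'}$.

By induction it contains $2^{\nu_i}$ passages of $\Xi_{Q''}$. At their ends, $\pm\Xi_{Q_i}\ge2-1/2-1/2=1$. So each of them contains a passage of $\Xi_{Q_i}$.

Multiplying over $i=1,\dots,5$ completes the induction. $\square$

**Theorem 2.** *Let $\psi$ be a barrier law that is not logarithmic. There is a constant $C=C(\psi)$ with the following property. For infinitely many $n$ there exist nondegenerate data $A,b,c$ with $n$ variables and weights $w>0_n$, all rational with $O(n)$ bits per entry, such that on at least*
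$$\big(1-\exp(-n^{3/4})\big)N$$
*of the $N$ trajectories some dual slack makes at least $2^{n/C}$ oscillations.*

*In particular, this holds for Newton's trajectories* (2) *whenever $\alpha\ne\tau$.*

**Proof.** Take the program of Section 5. We have $n=\Theta(5^h)$ and $3.6>5^{3/4}$. So for large $h$ the event of Lemma 7 has probability at least $1-\exp(-n^{3/4})$. Fix $\sigma$ in this event. The top block is then sound.

The interval $[1-\kappa,1+\kappa]$ is a passage of the top entry signal. By Lemma 9, the signal of the top exit $Q$ has at least $2^{5^h/2}$ non-overlapping passages.

Say that a wire $p\in Q$ follows a passage if $\epsilon_p\le1/2$ at both of its ends. By (14), each passage is followed by all but a fraction $16\beta$ of the wires. Hence a fraction at least $1-32\beta\ge1/2$ of the wires follow at least half of the passages.

Such a wire $p$ is not faulty. So $z_p$ stays between the thresholds of two consecutive arcs $l$ and $l+1$ of its junction. Let $v^i$ be the slack of arc $l$. The junction flow decreases in $v^i$, and by (11) its modulus is below $1/2$ for $1/4\le v^i\le3/4$.

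On every passage that $p$ follows, $\xi_p\ge1/2$ at one end and $\xi_p\le-1/2$ at the other. Thus $v^i$ makes at least $2^{5^h/2-1}$ oscillations, and this is at least $2^{n/C}$ for a suitable $C$. $\square$

Theorems 1 and 2 characterize the logarithm among barrier laws. For rational $\alpha/\tau$, case 2 of Section 3 shows that the exponent cannot grow faster than linearly in $n$, even on a single trajectory.

## 7. Consequences for Newton's Method

The second partition rule of [7] assigns a column to the nonbasic part when its slack exceeds a threshold. With threshold $1/2$, this rule changes its decision at least $2^{n/C}$ times on almost all trajectories of Theorem 2. On the same trajectories, any piecewise linear function $\tilde v(\mu)$ with $\|\tilde v-v\|_\infty\le1/4$ on $[1/2,3/2]$ needs at least $2^{n/C}$ pieces. Indeed, one piece can leave the hyperplane $v^i=1/2$ only once.

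The iteration bound of [7, Theorem 3] grows linearly with an assumed bound on the indicator vector $y$, which is defined by $\dot v=-\alpha D(v)y$. For $\alpha=\tau$ and $w=e_n$, orthogonality of $\dot x$ and $\dot v$ gives $\sum_i y^i(y^i-1)=0$. Hence $\|y\|_\infty\le\sqrt n$ on all trajectories. With unequal rates, this can fail for almost every attractor.

**Corollary 1.** *Let $\lambda=\alpha/\tau\ne1$. For infinitely many $n$ there are nondegenerate real data such that, with $w=e_n$, on all but a fraction $\exp(-n^{3/4})$ of the trajectories of* (2), *the time average of $\|y\|_\infty$ over the part $1/2\le\mu\le3/2$ is at least $2^{n/C}/\lambda$.*

**Proof.** In the program of Theorem 2, each oscillation contributes at least $(\ln3)/\alpha$ to $\int|y^i|\,dt$. The time interval has length $(\ln3)/\tau$.

Now multiply each column $i$ of $A$, together with $c^i$, by $(w^i)^{\lambda/(\lambda-1)}$. This maps trajectories to trajectories, preserves $y$, and makes all weights equal to one. $\square$

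The total curvature of a curve is the supremum, over inscribed polygons, of the sum of the exterior angles.

**Corollary 2.** *Let $\psi$ be a barrier law that is not logarithmic, and let $0<\zeta<1$. There is a constant $C=C(\psi,\zeta)$ such that, for infinitely many $n$, some nondegenerate data and positive weights give at least $(1-\zeta)N$ curves $u(\mu)$ of total curvature at least $2^{n/C}$.*

**Proof.** Carry out the construction with $32\beta<\zeta$. Average over the wires of the top exit in the proof of Theorem 2. For large $n$ we find one wire $p$ that gives $k\ge2^{n/C}$ oscillations on at least $(1-\zeta)N$ trajectories. On each of them choose $k+1$ points at which $z_p$ is alternately low and high.

Divide the row of $A$ and the entry of $b$ that correspond to $z_p$ by a large number. This stretches that coordinate of $u$ and leaves $x$ and $v$ unchanged. The $k-1$ exterior angles of each inscribed polygon tend to $\pi$. Since there are finitely many trajectories, one factor serves for all of them. $\square$

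We do not know whether Theorem 2 holds for matrices in general position. We also leave open whether the discrete steepest descent method of [7], which need not stay near a trajectory, has a comparable lower bound for most sign patterns.

## References

1. *Allamigeon X., Benchimol P., Gaubert S. and Joswig M.* Log-Barrier Interior Point Methods Are Not Strongly Polynomial // SIAM J. Appl. Algebra Geom., 2018, vol. 2, pp. 140–178.

2. *Allamigeon X., Gaubert S. and Vandame N.* No Self-Concordant Barrier Interior Point Method Is Strongly Polynomial // Proc. 54th ACM STOC, 2022; arXiv:2201.02186.

3. *Cybenko G.* Approximation by Superpositions of a Sigmoidal Function // Math. Control Signals Systems, 1989, vol. 2, pp. 303–314.

4. *Dedieu J.-P., Malajovich G. and Shub M.* On the Curvature of the Central Path of Linear Programming Theory // Found. Comput. Math., 2005, vol. 5, pp. 145–171.

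5. *De Loera J.A., Sturmfels B. and Vinzant C.* The Central Curve in Linear Programming // Found. Comput. Math., 2012, vol. 12, pp. 509–540.

6. *Deza A., Nematollahi E. and Terlaky T.* How Good Are Interior Point Methods? Klee–Minty Cubes Tighten Iteration-Complexity Bounds // Math. Programming, 2008, vol. 113, pp. 1–14.

7. *Evtushenko Yu.G., Moretti A. and Zhadan V.G.* Newton's Steepest Descent for Linear Programming // Dynamics of Non-Homogeneous Systems. Proceedings of ISA RAS, 1999, vol. 2, pp. 86–108 (revised 2003).

8. *Gabber O. and Galil Z.* Explicit Constructions of Linear-Sized Superconcentrators // J. Comput. System Sci., 1981, vol. 22, pp. 407–420.

9. *Haimovich M.* The Simplex Algorithm Is Very Good! On the Expected Number of Pivot Steps and Related Properties of Random Linear Programs // Technical Report, Columbia University, 1983.

10. *Hoory S., Linial N. and Wigderson A.* Expander Graphs and Their Applications // Bull. Amer. Math. Soc., 2006, vol. 43, pp. 439–561.

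11. *von Neumann J.* Probabilistic Logics and the Synthesis of Reliable Organisms from Unreliable Components // Automata Studies. Princeton University Press, 1956, pp. 43–98.

12. *Pippenger N.* On Networks of Noisy Gates // Proc. 26th IEEE FOCS, 1985, pp. 30–38.

13. *Proudfoot N. and Speyer D.* A Broken Circuit Ring // Beiträge Algebra Geom., 2006, vol. 47, pp. 161–166.

14. *Rockafellar R.T.* Network Flows and Monotropic Optimization. New York: Wiley, 1984.

15. *Sommese A.J., Verschelde J. and Wampler C.W.* Symmetric Functions Applied to Decomposing Solution Sets of Polynomial Systems // SIAM J. Numer. Anal., 2002, vol. 40, pp. 2026–2046.
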